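# How Far Must the Weights Move for Neural Networks to Outperform Their Linearizations?

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the spiked covariates model of Ghorbani, Mei, Misiakiewicz and Montanari, with ambient dimension $d$, signal dimension $d_0\ll d/r^2$ and covariate signal-to-noise ratio $r$. To approximate a polynomial of degree $k$, the neural tangent (NT) model needs about $(d/r^2)^{k-1}$ neurons, while about $d_0^{k-1}$ unrestricted neurons suffice. The first statement concerns infinitesimal displacements of the weights, and the second concerns arbitrary ones.

How far from the initialization does the lower bound remain true? We study the nonlinear network whose neurons stay within distance $\rho$ of their random initial positions, with no bound on the output weights. For $\rho$ polynomially smaller than $1/r$, we determine its approximation error for every target, up to a constant factor in the width.

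The NT lower bound holds for all targets up to $\rho\asymp d^{-1/2}$, and for generic targets up to $\rho\asymp\sqrt{d_0/d}$. Both radii are sharp. Beyond the second one, the effective dimension is $\max\{d_0,d_0/(r\rho)^2\}$. If the displacement is measured in Frobenius norm, there is instead a single threshold, at $d_0^{(k-1)/2}/r$.

## 1 Introduction

We wish to approximate a target $f_*:\mathbb R^d\to\mathbb R$ in mean square by a two-layer neural network (NN) with activation $\sigma$. Training starts from random weights $w_1^0,\dots,w_N^0$. If these are frozen, the network is a random features (RF) model [RR08]. If they move infinitesimally, one obtains the neural tangent (NT) model $\sum_i\langle h_i,x\rangle\sigma'(\langle w_i^0,x\rangle)$ [JGH18]. In an actual network the weights move by some finite amount, which leads to the class

$$
\mathcal F_{N,m}(\rho):=\Big\{\hat f(x)=\sum_{i=1}^N\sum_{l=1}^m b_{il}\,\sigma(\langle w_{il},x\rangle):\ b_{il}\in\mathbb R,\ \|w_{il}-w_i^0\|\le\rho\Big\}.
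$$

The fixed integer $m$ counts the neurons that share an initial position. The value $m=1$ corresponds to independent initialization. The main case is $m=2$. It covers both standard ways of making the initial output vanish, namely duplicating each neuron and subtracting the initial network [COB19]. For every $\rho>0$, the closure of $\mathcal F_{N,2}(\rho)$ contains RF and NT. For $\rho=\infty$ we get all networks of width $2N$.

Ghorbani, Mei, Misiakiewicz and Montanari [GMMM20] analyzed the two ends of this family. In their spiked covariates model, the target depends on $d_0$ directions, along which the covariates have variance $r^2$. Up to factors $d^{o(1)}$, fitting degree $k$ takes $d_{\rm eff}^{k}$ neurons for RF and $d_{\rm eff}^{k-1}$ for NT, where $d_{\rm eff}=\max\{d_0,d/r^2\}$. For NN, $d_0^{k-1}$ neurons are enough.

Their lower bounds do not apply to $\mathcal F_{N,2}(\rho)$ for any $\rho>0$. This class is not a linear space, and unbounded output weights can amplify the Taylor remainder. Up to which radius can the lower bounds be extended, and what replaces them afterwards?

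### 1.1 Overview

Take $m=2$, $k\ge2$ and $d_0\ll d/r^2$. We obtain three results.

*(1) A formula for every target.* Theorem 1 expresses the approximation error through operator norms of derivatives of spherical harmonics. It implies that, for $\rho\le d^{-1/2}$, every target requires the NT width. For $\rho\gg d^{-1/2}$ this is false, already for a product of $k$ signal coordinates.

*(2) An effective dimension that depends on the radius.* For a generic target of degree $k$, the necessary and sufficient width is as follows, up to factors $d^{o(1)}$ (Theorem 2 and Corollary 2).

| Radius | Width |
|---|---|
| $\rho\le\sqrt{d_0/d}$ | $(d/r^2)^{k-1}$, as for NT |
| $\sqrt{d_0/d}\le\rho\le 1/r$ | $\big(d_0/(r\rho)^2\big)^{k-1}$ |
| $\rho\ge 1/r$ | $d_0^{k-1}$, as for NN |

In particular, almost the whole advantage of NN over NT is available to networks in which every preactivation changes by $o(1)$.

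*(3) A single threshold in Frobenius norm.* If the total displacement is below $d_0^{(k-1)/2}/r$, a generic target requires the NT width, however the displacement is divided among the neurons. Above this value the NN width suffices (Theorem 3).

The intuition is as follows. A neuron near its initial position depends mostly on the noise covariates. The high-degree part of this dependence cannot be cancelled by neurons that start elsewhere, so it acts as a quadratic penalty on each group of $m$ neurons. The nonconvex problem then splits into $N$ separate problems, in which each group maximizes its own correlation with the residual.

### 1.2 Notations and outline

For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the covariate distribution. For a tensor $S$ of order $j$, $\|S\|_F$ is the Frobenius norm, and $\|S\|_{\rm op}$ is the supremum of $|S[h_1,\dots,h_j]|$ over unit vectors. We set $\|F\|_{C^j(\Omega)}=\max_{i\le j}\sup_\Omega\|\nabla^iF\|_{\rm op}$. The letter $G$ denotes a standard Gaussian variable or vector.

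Constants $c,C$, and those implicit in $\asymp$, depend only on $\sigma$, $m$ and the fixed exponents and degrees. Terms $o_d(1)$ vanish as $d\to\infty$, uniformly in the remaining quantities. We write $o_{d,\mathbb P}(1)$ for convergence to zero in probability.

Section 2 states the results and Section 3 compares them with the literature. The proofs are in the appendices.

## 2 Rigorous results for networks near initialization

### 2.1 The model

Let $d_0=\lfloor d^\eta\rfloor$, $d_1=d-d_0$ and $r=d^{\kappa/2}$, with $\eta>0$ and $\kappa\ge0$. Given an orthogonal matrix $[U|U^\perp]$, the covariates are

$$
x=rUz+U^\perp\xi,\qquad (z,\xi)\sim{\rm Unif}(\mathbb S^{d_0-1}(\sqrt{d_0}))\otimes{\rm Unif}(\mathbb S^{d_1-1}(\sqrt{d_1})).
$$

We assume $\eta+\kappa<1$, which is the range in which [GMMM20] separates NN from NT. Thus $d_{\rm eff}=d/r^2$. The target $f_*$ is a square integrable function of $z$, and the $w_i^0$ are i.i.d. uniform on the unit sphere. We study

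$$
R_{N,m}(f_*;\rho):=\inf_{\hat f\in\mathcal F_{N,m}(\rho)}\|f_*-\hat f\|^2 .
$$

A lower bound on this quantity applies to any training algorithm that respects the radius, at any sample size.

Let $V_k$ be the space of homogeneous harmonic polynomials of degree $k$ in $z$. Let $\mathsf P_k$ be the orthogonal projection onto $V_k$, and $\mathsf P_{>\ell}=\sum_{k>\ell}\mathsf P_k$. The following assumption is in force throughout.

**Assumption 1.** The activation is $C^\infty$. For every $k\ge0$, $\sigma^{(k)}(t)^2\le c_{0,k}e^{c_{1,k}t^2/2}$ with $c_{1,k}<1$, and $\mu_k(\sigma):=\mathbb E\,\sigma^{(k)}(G)\neq0$.

The growth condition is that of [GMMM20]. An example is $\tanh(t+b)$ for all but countably many $b$. In all our lower bounds, the condition on $\mu_k(\sigma)$ can be weakened to the requirement that $\sigma$ is not a polynomial.

### 2.2 A sharp characterization of the approximation error

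For $g\in V_k$, define

$$
\Lambda_k(g):=\sum_{j=0}^k (r\rho)^{2(j-m+1)_+}\,d_{\rm eff}^{\,j-k}\;\mathbb E\|\nabla^jg(z)\|_{\rm op}^2 .
$$

Up to constants, this is the mean of the largest squared correlation with $g$ that one group of neurons can achieve. Given an integer $J$, set

$$
\mathscr R(f_*;t):=\sum_{k=0}^J\max_{g\in V_k}\big\{2\langle f_*,g\rangle-\|g\|^2-t\Lambda_k(g)\big\}+\|\mathsf P_{>J}f_*\|^2 .
$$

**Theorem 1 (Approximation error near initialization).** *Fix $m\ge1$, $A,\varepsilon>0$, and a sufficiently large $J$. There is a constant $C$ such that, for all $N\le d^A$, all $0<\rho\le d^{-\varepsilon}/r$ and all targets $f_*$,*

$$
(1-o_d(1))\,\mathscr R(f_*;CN)\ \le\ \mathbb E\,R_{N,m}(f_*;\rho)\ \le\ (1+o_d(1))\,\mathscr R(f_*;N/C).
$$

The error terms are multiplicative, so the theorem also gives the rate at which the risk vanishes. A first consequence extends the RF and NT lower bounds to nonlinear networks.

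**Corollary 1.** *In the setting of Theorem 1, let $m\in\{1,2\}$ and $\tau=r^2\max\{1/d,\rho^2\}$. For every target,*

$$
\mathbb E\,R_{N,m}(f_*;\rho)\ge(1-o_d(1))\sum_{k\ge0}\frac{\|\mathsf P_kf_*\|^2}{1+CN\tau^{(k-m+1)_+}} .
$$

*If $\rho\le d^{-1/2}$, then $\tau=1/d_{\rm eff}$, and the reverse inequality holds with $1+o_d(1)$ and $1/C$ in place of $1-o_d(1)$ and $C$.*

### 2.3 The effective dimension at radius $\rho$

Beyond $\rho=d^{-1/2}$, the error depends on more than the norms $\|\mathsf P_kf_*\|$. For $2\le p\le d_0$, let $V_k(p)\subseteq V_k$ consist of the polynomials in $z_1,\dots,z_p$. Consider a target $f_*=\sum_kf_k$ of bounded degree, with $f_k\in V_k(p)$. We call it *generic* if each $f_k$ is uniform on a sphere of deterministic radius in $V_k(p)$, independently of the initialization. Define

$$
D:=\frac{\min\{d,\,p/\rho^2\}}{r^2},\qquad
N_k:=\begin{cases}\min\{d_{\rm eff}^k,\ D^{k-1}/(r\rho)^2\}, & m=1,\\ p^{m-2}D^{k-m+1}, & 2\le m\le k+1,\\ p^{k-1},& m>k+1,\end{cases}
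$$

for $k\ge1$, and put $N_0=1$. For $m=2$ this is simply $N_k=D^{k-1}$.

**Theorem 2 (Width against displacement).** *In the setting of Theorem 1, let $f_*=\sum_kf_k$ be as above.*

*(a) For every such target, $\displaystyle \mathbb E\,R_{N,m}(f_*;\rho)\le(1+o_d(1))\sum_k\frac{\|f_k\|^2}{1+N/(CN_k)}$.*

*(b) For a generic target, $\displaystyle \mathbb E\,R_{N,m}(f_*;\rho)\ge(1-o_d(1))\sum_k\frac{\|f_k\|^2}{1+CN/N_k}$, where the expectation also averages over $f_*$.*

For example, take $m=2$ and $f_*=z_1\cdots z_k$ with $k\ge2$. Then $O((r\rho)^{-2(k-1)})$ neurons give any fixed accuracy. This is $o(d_{\rm eff}^{k-1})$ as soon as $\rho\sqrt d\to\infty$, so the radius in Corollary 1 cannot be increased.

The closure of $\mathcal F_{N,m}(\rho)$ contains the Taylor expansion of the network of order $m-1$. Letting $\rho\to0$ in part (b) shows that such an expansion needs width of order at least $p^{m-2}d_{\rm eff}^{k-m+1}$, for $2\le m\le k+1$.

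For $p=d_0$ we can treat all radii. The next statement interpolates between Theorems 3 and 4 of [GMMM20].

**Corollary 2.** *Let $f_*$ be generic with $p=d_0$. For any $\rho=\rho(d)\in(0,\infty]$, define*

$$
d_{\rm eff}(\rho):=\max\Big\{d_0,\ \frac{\min\{d,\,d_0/\rho^2\}}{r^2}\Big\}.
$$

*If $d_{\rm eff}(\rho)^{\ell+\delta}\le N\le d_{\rm eff}(\rho)^{\ell+1-\delta}$ for a fixed integer $\ell\ge0$ and a fixed $\delta>0$, then*

$$
R_{N,2}(f_*;\rho)=\|\mathsf P_{>\ell+1}f_*\|^2+o_{d,\mathbb P}(1)\cdot\|f_*\|^2 .
$$

### 2.4 Displacement in Frobenius norm

Let $R^F_N(f_*;B)$ be the approximation error for $m=2$ under the constraint $\sum_{i,l}\|w_{il}-w_i^0\|^2\le B^2$, where $B\in(0,\infty]$. Individual neurons may now travel far enough to cancel other neurons.

**Theorem 3 (Threshold for the total displacement).** *Fix $k\ge2$ and $\delta>0$. Let $f_*\in V_k$ have unit norm.*

*(a) If $N\ge d^\delta d_{\rm eff}^{k-1}$, or if $\min\{N,r^2B^2\}\ge d^\delta d_0^{k-1}$, then $R^F_N(f_*;B)=o_{d,\mathbb P}(1)$.*

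*(b) If $N\le d^{-\delta}d_{\rm eff}^{k-1}$ and $\min\{N,r^2B^2\}\le d^{-\delta}d_0^{k-1}$, and $f_*$ is generic with $p=d_0$, then $R^F_N(f_*;B)=1-o_{d,\mathbb P}(1)$.*

The two parts cover all pairs $(N,B)$ up to factors $d^\delta$. The budget is best spent by moving about $d_0^{k-1}$ neurons by about $1/r$ each.

## 3 Discussion

Lower bounds for linearized networks were proved in [YS19, GMMM21, GMMM20, HSSV21, MMM22]. They all concern linear combinations of features that are chosen independently of the target. In our setting the features are optimized with full knowledge of the target. To our knowledge, matching bounds on the width as a function of the displacement were not known, even for $r=1$.

In the other direction, particular small displacements are known to help. Bai and Lee [BL20] and Nichani, Bai and Lee [NBL22] use the quadratic Taylor term to learn low-rank polynomials. The effect of one gradient step is analyzed in [BES+22, MLHD24], and for spiked inputs in [BES+23, OS26].

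The closest of these works is by Moniri, Lee, Hassani and Dobriban [MLHD24]. For isotropic Gaussian data, a single-index target and $N\asymp d$, they find that a feature of degree $k$ appears once the step moves a typical neuron by more than $d^{-1/(2k)}$. Theorem 2 with $m=r=1$ and bounded $p$ gives the same exponent. Corollary 1 shows that, in our model, no other update and no other target of degree $k$ can improve on it.

Several ideas in the proofs are borrowed. Bounding a Gram matrix from below through high-degree harmonics is due to [GMMM21]. Our upper bound combines Maurey's sampling argument [Bar93] with convex duality, in the spirit of [Bac17]. Counting sign patterns to obtain lower bounds for ridge functions goes back to [Mai99], and covering numbers of low-rank tensors are studied in [ZK23]. The main new step is Proposition 1. It makes the Gram matrix bound uniform over adversarial displacements, nearly coincident neurons, and additional unrestricted neurons.

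Our results concern approximation by networks with smooth activations. We do not claim that gradient descent finds the networks used in the upper bounds, and we do not treat ReLU.

## A Technical background

### A.1 Harmonic polynomials

Let $\mathcal H_{n,k}$ be the space of homogeneous harmonic polynomials of degree $k$ on $\mathbb R^n$, with the Gaussian inner product $\mathbb E[H(G)\tilde H(G)]$. Its dimension is $\asymp n^k$ for $n\ge2$. By homogeneity, the inner product on $\mathbb S^{n-1}(\sqrt n)$ equals the Gaussian one times $\beta_{n,k}=n^k/\mathbb E\|G\|^{2k}$. This factor is at most $1$ and tends to $1$ as $n\to\infty$.

Each $H\in\mathcal H_{n,k}$ is a combination of Hermite polynomials of degree $k$. Therefore

$$
\mathbb E\langle\nabla^jH(G),\nabla^j\tilde H(G)\rangle=\tfrac{k!}{(k-j)!}\,\mathbb E[H(G)\tilde H(G)],\qquad \mathbb E[\langle u,G\rangle^kH(G)]=k!\,H(u). \tag{1}
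$$

Let $Y_k(u)$ be the vector of values at $u\in\mathbb R^n$ of an orthonormal basis of $\mathcal H_{n,k}$. The addition formula and the explicit coefficients of Gegenbauer polynomials give

$$
k!\,\langle Y_k(u),Y_k(\tilde u)\rangle=\sum_{j\le k/2}\alpha_j\langle u,\tilde u\rangle^{k-2j}\|u\|^{2j}\|\tilde u\|^{2j},\qquad\alpha_0=1,\quad\alpha_j=O(n^{-j}). \tag{2}
$$

Now let $g\in V_k(p)$ be an isotropic Gaussian vector with $\mathbb E\|g\|^2=1$, and fix $v\in\mathbb R^{d_0}$. We have $\nabla^jg(v)=\nabla^kg[v,\dots,v,\cdot]/(k-j)!$, and $\|\nabla^kg\|_F\asymp\|g\|$ by (1). Hence, for unit vectors $h_i$, the Gaussian variable $\nabla^jg(v)[h_1,\dots,h_j]$ has variance at most $Cp^{-k}\|v_{1:p}\|^{2(k-j)}$. For $j\ge1$, take the maximum over a net of $e^{Cp}$ tuples of unit vectors in $\mathbb R^p$. This gives

$$
\mathbb E_g\|\nabla^jg(v)\|_{\rm op}^2\le C\,p^{\min(j,1)-k}\,\|v_{1:p}\|^{2(k-j)},\qquad 0\le j\le k. \tag{3}
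$$

By homogeneity, (3) also holds for $g$ uniform on the unit sphere of $V_k(p)$.

### A.2 Harmonic coefficients of a neuron

Write $y=(z,\xi)$ and $\theta=(v,u)=(rU^{\mathsf T}w,(U^\perp)^{\mathsf T}w)$. Then $\langle w,x\rangle=\langle\theta,y\rangle$, and we put $\sigma_\theta(y)=\sigma(\langle\theta,y\rangle)$.

The vector $y$ is sub-Gaussian: $\mathbb Ee^{\langle h,y\rangle}\le e^{\|h\|^2/2}$. Hölder's inequality and Assumption 1 give, for fixed $j$, unit vectors $h_i$ and $\|\theta\|\le1+o_d(1)$,

$$
\big\|\sigma^{(j)}(\langle\theta,y\rangle)\langle h_1,y\rangle\cdots\langle h_j,y\rangle\big\|\le C. \tag{4}
$$

For $g\in\mathcal H_{d_0,k}$, $H\in\mathcal H_{d_1,q}$ and every $\theta$,

$$
\mathbb E[\sigma_\theta(y)g(z)H(\xi)]=c_{k,q}(\theta)\,g(v)H(u),\qquad c_{k,q}(\theta)=\beta_{d_0,k}\,\beta_{d_1,q}\,\mathbb E\,\sigma^{(k+q)}(\langle\theta,\tilde y\rangle). \tag{5}
$$

Here $\tilde y=(\tilde z,\tilde\xi)$ has independent blocks. They consist of the first $d_0$ and $d_1$ coordinates of uniform points on $\mathbb S^{d_0+2k-1}(\sqrt{d_0})$ and $\mathbb S^{d_1+2q-1}(\sqrt{d_1})$, respectively. To obtain (5), apply the Funk–Hecke formula on each sphere, insert Rodrigues' formula and integrate by parts. The constant is identified by testing on powers and using (1).

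The vector $\tilde y$ satisfies the same sub-Gaussian bound. So $c_{k,q}$ has bounded derivatives of each fixed order on $\|\theta\|\le1+o_d(1)$. Moreover, any fixed number of coordinates of $\tilde y$ converge in law to a standard Gaussian vector. By uniform integrability, the restriction of $c_{k,q}$ to these coordinates converges at each unit vector, with all its derivatives, to

$$
\bar c_{k+q}(\theta):=\mathbb E\,\sigma^{(k+q)}(\langle\theta,G\rangle).
$$

### A.3 Signed measures with $m$ atoms

A group of neurons is a signed measure $\nu=\sum_{l\le m}b_l\delta_{\theta_l}$. Its coefficients can be huge when the atoms nearly coincide, so we measure its size through moments. Given a base point $\theta^0$, set

$$
M_j=\int(\theta-\theta^0)^{\otimes j}\,{\rm d}\nu,\qquad|\nu|^2:=\sum_{j<m}\|M_j\|_F^2 .
$$

**Lemma 1.** *Let $\Omega$ be a convex set of diameter at most $1$ containing $\theta^0$ and the atoms. For smooth $F$, we have $|\int F\,{\rm d}\nu|\le C|\nu|\,\|F\|_{C^{m-1}(\Omega)}$, where $C$ depends only on $m$.*

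*Proof.* Let $\Delta_j$ be the standard simplex, with total mass $1/j!$. The Kergin polynomial [Ker80, MM80]

$$
P(\theta)=\sum_{j<m}\int_{\Delta_j}\nabla^jF\Big(\sum_{l\le j+1}\lambda_l\theta_l\Big)[\theta-\theta_1,\dots,\theta-\theta_j]\,{\rm d}\lambda
$$

agrees with $F$ at $\theta_1,\dots,\theta_m$. For a function of one linear form this is Newton's interpolation formula, and the general case follows by linearity and density.

Expanding around $\theta^0$ gives $P=\sum_{j<m}\langle S_j,(\theta-\theta^0)^{\otimes j}\rangle$ with $\|S_j\|_{\rm op}\le C\|F\|_{C^{m-1}(\Omega)}$. Thus $\int F\,{\rm d}\nu=\sum_j\langle S_j,M_j\rangle$. Since $M_j$ is a tensor over a space of dimension at most $m$, we have $|\langle S_j,M_j\rangle|\le m^{j/2}\|S_j\|_{\rm op}\|M_j\|_F$. ∎

## B General framework

We assume $N\le d^A$ and $d$ large. Decreasing $\varepsilon$ if necessary, we take $\varepsilon<(1-\eta-\kappa)/2$. Put $s_*=d^{-\varepsilon}$ and $s=r\rho\le s_*$.

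The constraint $\|w-w^0\|\le\rho$ says that $\theta$ lies in

$$
\Omega_s(\theta^0)=\{(v,u):\|v-v^0\|^2+r^2\|u-u^0\|^2\le s^2\}.
$$

This set is contained in the Euclidean ball of radius $s$ around $\theta^0$. We call $\nu$ *$s$-admissible at $\theta^0$* if it has at most $m$ atoms, all in $\Omega_s(\theta^0)$. Write $\phi_\nu=\int\sigma_\theta\,{\rm d}\nu$. The elements of $\mathcal F_{N,m}(\rho)$ are the sums $\sum_i\phi_{\nu_i}$ with $\nu_i$ $s$-admissible at $\theta_i^0$.

We call an initial weight $\theta^0$ *typical* if $\frac14\le\|v^0\|^2d_{\rm eff}/d_0\le4$. In that case $\|v\|\le3s_*$ and $\|u\|=1+O(s_*)$ on $\Omega_s(\theta^0)$. Lemma 1, applied to $\theta\mapsto\langle g,\sigma_\theta\rangle$ for unit $g$, and (4) then give

$$
\|\phi_\nu\|^2\le C_1|\nu|^2. \tag{6}
$$

Split the noise coordinates into blocks of sizes $\lfloor d_1/2\rfloor$ and $\lceil d_1/2\rceil$, writing $u=(u',u'')$ and $\xi=(\xi',\xi'')$. Let $\mathcal E$ be the event that all $\theta_i^0$ are typical and that, for all $i,j\le N$,

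$$
|\langle u_i^{0\prime},u_j^{0\prime}\rangle-\tfrac12\mathbf 1_{i=j}|\le s_*,\qquad|\langle u_i^{0\prime\prime},u_j^{0\prime\prime}\rangle-\tfrac12\mathbf 1_{i=j}|\le s_* .
$$

Each of these conditions fails with probability at most $e^{-d^c}$, so $\mathbb P(\mathcal E)\to1$.

The theorems follow from two propositions. The first says that different groups cannot cancel each other, and that an unrestricted neuron can cancel only a bounded number of groups.

**Proposition 1 (No cancellation).** *On $\mathcal E$, the following holds. Let $I_0\subseteq[N]$, and let $\nu_i$ be $s_*$-admissible at $\theta_i^0$ for $i\in I_0$. Let $\psi$ be any linear combination of $n_0\ge0$ neurons with arbitrary weights, and set $\hat f=\sum_{i\in I_0}\phi_{\nu_i}+\psi$. Then there is $I\subseteq I_0$ with $|I_0\setminus I|\le Cn_0$ and*

$$
\sum_{i\in I}|\nu_i|^2\le C\,\big\|\hat f-\mathbb E[\hat f\,|\,z]\big\|^2 .
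$$

The second computes the best correlation of one group with a function $g(z,\xi)$. Define

$$
\gamma_s(g;\theta^0)=\sup\{|\langle g,\phi_\nu\rangle|:\nu\text{ is $s$-admissible at }\theta^0,\ |\nu|\le1\},\qquad\Gamma(g)=\mathbb E\big[\gamma_s(g;\theta^0)^2\,\mathbf 1_{\theta^0\text{ typical}}\big].
$$

**Proposition 2 (Best correlation).** *Let $J\ge m+A/\varepsilon$ be fixed.*

*(a) For $g\in V_k$, typical $\theta^0$ and $0<s\le s_*$, we have $\gamma_s(g;\theta^0)\asymp\sum_{j\le k}s^{(j-m+1)_+}\|\nabla^jg(v^0)\|_{\rm op}$.*

*(b) If $g$ depends only on $z$, then $N\Gamma(g)\le CN\sum_{k\le J}\Lambda_k(\mathsf P_kg)+o_d(1)\|\mathsf P_{>J}g\|^2$.*

*(c) For every $g\in L^2$, $N\Gamma(g)\ge cN\sum_{k\le J}\Lambda_k(\mathsf P_kg)-o_d(1)\|\mathsf P_{>J}g\|^2$.*

## C Proof of Theorem 1

**Step 1. Lower bound.** Let $g$ be a function of $z$, and let $\hat f=\sum_i\phi_{\nu_i}\in\mathcal F_{N,m}(\rho)$. On $\mathcal E$, Proposition 1 with $n_0=0$ gives

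$$
\begin{aligned}
\|f_*-\hat f\|^2&=\|f_*-\mathbb E[\hat f|z]\|^2+\|\hat f-\mathbb E[\hat f|z]\|^2\\
&\ge2\langle f_*-\hat f,g\rangle-\|g\|^2+c\sum_i|\nu_i|^2\\
&\ge2\langle f_*,g\rangle-\|g\|^2-c^{-1}\sum_i\gamma_s(g;\theta_i^0)^2 .
\end{aligned}
$$

The last expression does not depend on $\hat f$. Since $\mathbb P(\mathcal E)\ge1/2$,

$$
\mathbb E\,R_{N,m}\ge\mathbb P(\mathcal E)\,\big\{2\langle f_*,g\rangle-\|g\|^2-2c^{-1}N\Gamma(g)\big\}.
$$

Insert Proposition 2(b), and maximize separately over $\mathsf P_0g,\dots,\mathsf P_Jg$ and $\mathsf P_{>J}g$. This gives the lower bound.

**Step 2. Sampling.** Consider random pairs $(\theta^0,\nu)$ in which $\theta^0$ has the law of an initial weight, $\nu$ is $s$-admissible at $\theta^0$, and $\nu=0$ unless $\theta^0$ is typical. Let $\mathcal S$ be the set of $(h,t)\in L^2\times[0,\infty)$ such that $\mathbb E\phi_\nu=h$ and $\mathbb E|\nu|^2\le t$ for some such pair. Taking mixtures shows that $\mathcal S$ is convex.

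Given $N$ independent copies of a pair, the network $N^{-1}\sum_i\phi_{\nu_i}$ belongs to $\mathcal F_{N,m}(\rho)$. Put $\lambda=N/C_1$. The bias–variance decomposition and (6) give

$$
\mathbb E\,R_{N,m}\le\|f_*-h\|^2+t/\lambda\qquad\text{for all }(h,t)\in\overline{\mathcal S}.
$$

**Step 3. Duality.** The right side is convex, continuous and coercive, so it has a minimizer $(h,t)\in\overline{\mathcal S}$. With $g=f_*-h$, first-order optimality gives

$$
2\langle g,h\rangle-t/\lambda\ \ge\ \sup_{(h',t')\in\mathcal S}\{2\langle g,h'\rangle-t'/\lambda\}\ \ge\ \lambda\Gamma(g).
$$

For the second inequality, note that $\sup_\nu\{2\langle g,\phi_\nu\rangle-|\nu|^2/\lambda\}=\lambda\gamma_s(g;\theta^0)^2$ for each typical $\theta^0$. A near-maximizer can be selected measurably from a countable dense set of coefficients and displacements, and its norm $|\nu|$ is bounded by (6). It follows that

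$$
\mathbb E\,R_{N,m}\le\|g\|^2+2\langle g,h\rangle-\lambda\Gamma(g)=2\langle f_*,g\rangle-\|g\|^2-\lambda\Gamma(g).
$$

By Proposition 2(c), this is at most $(1+o_d(1))\mathscr R(f_*;N/C)$. ∎

## D Proof of Proposition 1

### D.1 Preliminaries

Fix an integer $L>2m+A/\varepsilon$. An integer $L'\ge L$ will be chosen in Lemma 3. For $f\in L^2$, define

$$
\mathsf Tf=\Big(\mathbb E\big[f\cdot Y_k(z)\otimes Y_{q'}(\xi')\otimes Y_{q''}(\xi'')\big]\Big)_{k\le L',\ L\le q',q''\le L'} .
$$

The entries of these tensor products are orthonormal for the Gaussian measure, and homogeneous in $z$ and in $\xi$. Under the covariate distribution they are therefore orthogonal, have norm at most $1$, and are orthogonal to all functions of $z$. Bessel's inequality gives

$$
\|\mathsf Tf\|\le\|f-\mathbb E[f|z]\|. \tag{7}
$$

A product of harmonic polynomials in $\xi'$ and in $\xi''$ is harmonic in $\xi$. Hence, by (5),

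$$
\mathsf T\sigma_\theta=\big(c_{k,q'+q''}(\theta)\,Y_k(v)\otimes Y_{q'}(u')\otimes Y_{q''}(u'')\big)_{k,q',q''}. \tag{8}
$$

Let $\theta_{il}$ be the atoms of $\nu_i$. Let $\Pi'_{i,q}$ be the orthogonal projection onto ${\rm span}\{Y_q(u'_{il}):l\le m\}$, and define $\Pi''_{i,q}$ in the same way.

**Lemma 2.** *On $\mathcal E$, for $i\ne j$ and $L\le q\le L'$, we have $\|\Pi'_{i,q}\Pi'_{j,q}\|_{\rm op}\le1/(2N)$. The same holds for $\Pi''$.*

*Proof.* Let $e_i=u_i^{0\prime}/\|u_i^{0\prime}\|$. Since $Y_q$ is homogeneous, we may rescale each $u'_{il}$ to lie on the hyperplane $\langle u,e_i\rangle=1$. The rescaled points are within $Cs_*$ of $e_i$. A vector in the range of $\Pi'_{i,q}$ has the form $a_i=\int Y_q\,{\rm d}\chi_i$, where $\chi_i$ is a signed measure on these points. We use $e_i$ as its base point.

On the hyperplane, $\langle u,\tilde u\rangle=1+\langle u-e_i,\tilde u-e_i\rangle$. Hence

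$$
\iint\langle u,\tilde u\rangle^q\,{\rm d}\chi_i\,{\rm d}\chi_i=\sum_{n\le q}\binom qn\|M_n(\chi_i)\|_F^2\ge|\chi_i|^2 .
$$

By Lemma 1 in each variable, the other terms of (2) contribute $O(1/d)|\chi_i|^2$. Therefore $\|a_i\|\ge c|\chi_i|$.

Now let $u,\tilde u$ be within $Cs_*$ of $e_i,e_j$, respectively. Then $|\langle u,\tilde u\rangle|\le Cs_*$. Also $\alpha_n=O(s_*^{2n})$ in (2), because $\varepsilon<1/2$. Each differentiation lowers the power of $\langle u,\tilde u\rangle$ by at most one. So all derivatives of (2) of total order at most $2m-2$ are $O(s_*^{L-2m})$. Lemma 1 in each variable gives

$$
|\langle a_i,a_j\rangle|\le Cs_*^{L-2m}|\chi_i||\chi_j|\le Cs_*^{L-2m}\|a_i\|\|a_j\|.
$$

By the choice of $L$, $Ns_*^{L-2m}\to0$. ∎

**Lemma 3.** *There are $L'$ and $c>0$ such that, on $\mathcal E$, $\|\mathsf T\phi_\nu\|\ge c|\nu|$ for every $i$ and every $\nu$ that is $s_*$-admissible at $\theta_i^0$.*

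*Proof.* Let $\mathbb V=(\mathbb R^{m+1})^3$ consist of the first $m+1$ coordinates of each of the blocks $v,u',u''$. Let $\theta_*=(0,e_1,e_1)/\sqrt2\in\mathbb V$, where $e_1$ is the first coordinate vector. On $\mathbb V$, let $\pi_0(\theta)=(u'_1u''_1)^L$. By a *jet* we mean a linear combination $\mathcal D$ of partial derivatives of order less than $m$ on $\mathbb V$, evaluated at $\theta_*$.

**Step 1. A uniqueness statement.** We claim that a jet must be zero if

$$
\mathcal D[\bar c_{\deg\pi}\,\pi]=0\qquad\text{for all monomials $\pi$ divisible by }\pi_0. \tag{9}
$$

Suppose $\mathcal D\ne0$ satisfies (9). Since $\pi_0(\theta_*)\ne0$, the jet $\tilde{\mathcal D}F=\mathcal D[\pi_0F]$ is nonzero. Put $\tilde\sigma=\sigma^{(2L)}$. For every multi-index $\mathbf n$, Gaussian integration by parts gives

$$
\bar c_{2L+|\mathbf n|}(\theta)\,\theta^{\mathbf n}=\mathbb E[\tilde\sigma(\langle\theta,G\rangle)\,{\rm He}_{\mathbf n}(G)] .
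$$

So (9) says that all Hermite coefficients of the function

$$
y\mapsto\tilde{\mathcal D}[\tilde\sigma(\langle\cdot,y\rangle)]=\sum_{j<m}p_j(y)\,\tilde\sigma^{(j)}(\langle\theta_*,y\rangle)
$$

vanish. Here $p_j$ is a homogeneous polynomial of degree $j$, and not all $p_j$ are zero. This function is continuous and square integrable for the Gaussian measure, so it is identically zero.

Choose $y_0$ with $\langle\theta_*,y_0\rangle=1$ at which some $p_j$ is nonzero. Setting $y=ty_0$ gives $\sum_jp_j(y_0)t^j\tilde\sigma^{(j)}(t)=0$. This is an Euler equation $P(t\frac{\rm d}{{\rm d}t})\tilde\sigma=0$, with a nonzero polynomial $P$.

Every solution in $C^\infty(\mathbb R)$ of such an equation is a polynomial. Indeed, its Taylor coefficients $a_n$ at $0$ satisfy $P(n)a_n=0$, so its Taylor series is a polynomial solution. Subtracting this polynomial leaves a solution that vanishes to infinite order at $0$. Under the substitution $t=\pm e^{-x}$, it becomes an exponential polynomial that decays faster than every exponential as $x\to\infty$, and is therefore zero. Thus $\sigma$ is a polynomial, a contradiction.

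Jets form a finite-dimensional space, so finitely many of the monomials in (9) already force $\mathcal D=0$. Let $L'$ be their largest degree.

**Step 2. Compactness.** Suppose the lemma fails for this $L'$. Then, along a sequence $d\to\infty$, there are admissible measures with $|\nu|=1$ and $\|\mathsf T\phi_\nu\|\to0$. Rotations within the three blocks preserve both quantities. We may thus assume that the base point $\theta^0$ and the atoms lie in $\mathbb V$, within $Cs_*$ of $\theta_*$. Along a subsequence, the moments $M_j$, $j<m$, converge. Their limits define a nonzero jet $\mathcal DF=\sum_{j<m}\langle M_j,\nabla^jF(\theta_*)\rangle/j!$.

Let $\pi$ be one of the chosen monomials, with degrees $(k,q',q'')$ in the three blocks. In each block, replace the coordinate $y_a$ by $y_a+\mathrm i\,y_{a+m+1}$. The result is a product of three complex harmonic polynomials. It agrees with $\pi$ on $\mathbb V$, and its Gaussian norm does not depend on $d$. Pairing its coefficient vector with (8) gives

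$$
\Big|\int c_{k,q'+q''}\,\pi\,{\rm d}\nu\Big|\le C\|\mathsf T\phi_\nu\|\to0 .
$$

By Lemma 1, replacing the integrand by its Taylor polynomial of degree $m-1$ at $\theta^0$ changes the integral by $O(s_*)$. By Section A.2, the integral therefore converges to $\mathcal D[\bar c_{\deg\pi}\pi]$. All these limits vanish, so $\mathcal D=0$, a contradiction. ∎

### D.2 Proof of the proposition

Let $Q_q$ be the orthogonal projection onto the span of the vectors $Y_q(u')$, as $\theta$ ranges over the neurons of $\psi$. Its rank is at most $n_0$. Let $Q$ act as $\mathrm I\otimes Q_{q'}\otimes\mathrm I$ on the component $(k,q',q'')$. By (8), $(\mathrm I-Q)\mathsf T\psi=0$.

The component $(k,q',q'')$ of $(\mathrm I-Q)\mathsf T\phi_{\nu_i}$ lies in the range of $\mathrm I\otimes\mathrm I\otimes\Pi''_{i,q''}$. Lemma 2 for the block $u''$ therefore gives

$$
\|\mathsf T\hat f\|^2\ge\Big\|\sum_{i\in I_0}(\mathrm I-Q)\mathsf T\phi_{\nu_i}\Big\|^2\ge\frac12\sum_{i\in I_0}\|(\mathrm I-Q)\mathsf T\phi_{\nu_i}\|^2 .
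$$

Lemma 2 for the block $u'$ gives $\|\sum_i\Pi'_{i,q}\|_{\rm op}\le2$. Consequently,

$$
\sum_{i\in I_0}\|Q_q\Pi'_{i,q}\|_F^2={\rm Tr}\Big(Q_q\sum_{i\in I_0}\Pi'_{i,q}\Big)\le2n_0 .
$$

Let $I$ be the set of $i\in I_0$ such that $\|Q_q\Pi'_{i,q}\|_F^2\le1/2$ for all $L\le q\le L'$. Then $|I_0\setminus I|\le4L'n_0$.

Each component of $\mathsf T\phi_{\nu_i}$ lies in the range of $\mathrm I\otimes\Pi'_{i,q'}\otimes\mathrm I$. For $i\in I$, it follows that $\|(\mathrm I-Q)\mathsf T\phi_{\nu_i}\|^2\ge\frac12\|\mathsf T\phi_{\nu_i}\|^2$. Lemma 3 and (7) complete the proof. ∎

## E Proof of Proposition 2

Write $F_g(\theta)=\langle g,\sigma_\theta\rangle$. Let $\mathcal B\subset\mathbb R^{d_0}$ be the ball of radius $s$ around $v^0$.

**Step 1. Reduction to derivatives.** We claim that

$$
c\,\|F_g(\cdot,u^0)\|_{C^{m-1}(\mathcal B)}\le\gamma_s(g;\theta^0)\le C\,\|F_g\|_{C^{m-1}(\Omega_s(\theta^0))}. \tag{10}
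$$

The upper bound is Lemma 1. For the lower bound, take $v$ in the interior of $\mathcal B$, a unit vector $h$ and $j<m$. The measure

$$
\nu_t=t^{-j}\sum_{l=0}^j(-1)^{j-l}\binom jl\delta_{(v+lth,\,u^0)}
$$

is admissible for small $t$. As $t\to0$, integration against $\nu_t$ converges to the $j$-th derivative in the direction $h$. Applied to the moments, this gives $\lim|\nu_t|\le C$. Applied to $F_g$, it bounds the directional derivative by $C\gamma_s$. Polarization gives (10).

**Step 2. A single degree.** For $g\in V_k$, (5) reads $F_g(\theta)=c_{k,0}(\theta)g(v)$. On $\Omega_s(\theta^0)$, the factor $c_{k,0}$ has bounded derivatives and equals $\mu_k(\sigma)+o_d(1)$. Since $\mu_k(\sigma)\ne0$, its reciprocal also has bounded derivatives. Thus $\gamma_s(g;\theta^0)\asymp\|g\|_{C^{m-1}(\mathcal B)}$. Only the lower bound here uses $\mu_k(\sigma)\neq0$.

Next,

$$
\|g\|_{C^{m-1}(\mathcal B)}\asymp\sum_{j\le k}s^{(j-m+1)_+}\|\nabla^jg(v^0)\|_{\rm op}.
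$$

The upper bound follows by Taylor expansion at $v^0$. In the lower bound, the terms $j<m$ are immediate. For the others, take a unit vector $h$ and consider the polynomial $t\mapsto\nabla^{m-1}g(v^0+tsh)[h,\dots,h]$. It has degree at most $k$, so its coefficients are bounded by $C$ times its supremum on $[-1,1]$. Together with polarization, this proves (a).

The direction of $v^0$ is uniform and independent of its length, and $\nabla^jg$ is homogeneous of degree $k-j$. Squaring (a) and averaging therefore gives

$$
\Gamma(g)\asymp\Lambda_k(g)\qquad\text{for }g\in V_k. \tag{11}
$$

**Step 3. High degrees.** Let $g=\mathsf P_{>J}g$ and $j<m$. In

$$
\nabla^jF_g(\theta)[h_1,\dots,h_j]=\mathbb E\Big[g(z)\,\sigma^{(j)}(\langle v,z\rangle+\langle u,\xi\rangle)\prod_{i\le j}\langle h_i,y\rangle\Big],
$$

expand $\sigma^{(j)}$ in powers of $\langle v,z\rangle$ up to degree $J-j$. The polynomial part multiplies $g$ by a polynomial of degree at most $J$ in $z$, so it contributes zero. By (4), the integral remainder contributes at most $C\|v\|^{J-j+1}\|g\|$. Since $\|v\|\le3s_*$, (10) gives

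$$
N\Gamma(g)\le CNs_*^{2(J-m+2)}\|g\|^2=o_d(1)\|g\|^2. \tag{12}
$$

As $\sqrt\Gamma$ is a seminorm, (11) and (12) prove (b).

**Step 4. Separating the degrees.** The seminorm $\sqrt\Gamma$ is continuous on $L^2$, and invariant under orthogonal transformations of $z$ and of $\xi$. Averaging over such transformations cannot increase it. Averaging over those of $\xi$ gives $\Gamma(g)\ge\Gamma(\mathbb E[g|z])$. With $g_0=\sum_{k\le J}\mathsf P_kg$, we obtain

$$
\Gamma(g)\ge\tfrac12\Gamma(g_0)-\Gamma(\mathsf P_{>J}g).
$$

By (11) and (12), it remains to show that $\Gamma(\mathsf P_kg_0)\le C\Gamma(g_0)$ for $k\le J$.

For $a=0,\dots,J$, let $O_a=\mathrm I-2\Pi$, where $\Pi$ is a uniformly random orthogonal projection of rank $\lfloor ad_0/(J+1)\rfloor$. Put $\mathsf S_ag(z)=\mathbb E\,g(O_az)$. This operator commutes with orthogonal transformations. It therefore multiplies each zonal polynomial $Z_e=\langle Y_k(e),Y_k(\cdot)\rangle$, $\|e\|=1$, by the same scalar $t_{a,k}=\mathbb EZ_e(O_ae)/Z_e(e)$. These polynomials span $V_k$.

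We have $\langle e,O_ae\rangle\to1-2a/(J+1)$ in probability. By (2), $t_{a,k}\to(1-2a/(J+1))^k$. The limit is an invertible Vandermonde matrix. Hence $\mathsf P_kg_0$ is a linear combination of $\mathsf S_0g_0,\dots,\mathsf S_Jg_0$ with bounded coefficients. Since $\Gamma(\mathsf S_ag_0)\le\Gamma(g_0)$, this proves (c). ∎

## F Proofs of the remaining results

### F.1 Proof of Corollary 1

By (1), $\mathbb E\|\nabla^jg(z)\|_F^2\asymp\|g\|^2$ for $g\in V_k$ and $j\le k$. Bounding operator norms by Frobenius norms gives $\Lambda_k(g)\le C\tau^{(k-m+1)_+}\|g\|^2$.

If $\rho\le d^{-1/2}$, the term $j=\min\{m-1,k\}$ gives a matching lower bound, because the two norms coincide for $j\le1$. Substitute these bounds in Theorem 1, and note that $N\tau^{k-m+1}=o_d(1)$ uniformly over $k>J$. ∎

### F.2 Proof of Theorem 2

Since $p\le d_{\rm eff}$, the definition of $N_k$ is equivalent to

$$
N_k^{-1}=\max_{0\le j\le k}\ s^{2(j-m+1)_+}\,d_{\rm eff}^{\,j-k}\,p^{-(j-1)_+}. \tag{13}
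$$

Take $J$ at least as large as the degree of $f_*$. Components with $f_k=0$ contribute zero to $\mathscr R$.

**Part (a).** A tensor of order $j$ on $\mathbb R^p$ satisfies $\|S\|_F^2\le p^{(j-1)_+}\|S\|_{\rm op}^2$. The tensor $\nabla^jf_k$ is supported on the first $p$ coordinates. So, for $g\in V_k$ and $j\le k$, (1) and the Cauchy–Schwarz inequality give

$$
\langle f_k,g\rangle^2\le C\big(\mathbb E\langle\nabla^jf_k(z),\nabla^jg(z)\rangle\big)^2\le C\|f_k\|^2\,p^{(j-1)_+}\,\mathbb E\|\nabla^jg(z)\|_{\rm op}^2 .
$$

Put $a=\langle f_k,g\rangle/\|f_k\|$. By (13), $\Lambda_k(g)\ge a^2/(CN_k)$, and clearly $\|g\|^2\ge a^2$. Maximizing over $a$, the $k$-th term of $\mathscr R(f_*;t)$ is at most $\|f_k\|^2/(1+t/(CN_k))$.

**Part (b).** By (3), (13) and $\mathbb E\|z_{1:p}\|^{2n}\le Cp^n$, we have $\mathbb E\Lambda_k(f_k)\le C\|f_k\|^2/N_k$. Choose $g=f_k/(1+Ct/N_k)$. This shows that the $k$-th term of $\mathscr R(f_*;t)$ has expectation at least $\|f_k\|^2/(1+Ct/N_k)$.

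Both parts now follow from Theorem 1. ∎

### F.3 Proof of Theorem 3

**Part (a).** In the first case, apply Theorem 2(a) to $\lceil d^\delta d_{\rm eff}^{k-1}\rceil$ groups, with $\rho>0$ small enough to respect the budget. In the second case, use $N'=\lceil d^{\delta/2}d_0^{k-1}\rceil$ groups with $r\rho=d^{-\delta/(8k)}$. Then $2N'\rho^2\le B^2$ and $N_k\le d^{\delta/4}d_0^{k-1}=o(N')$, so Theorem 2(a) applies again. The unused neurons stay in place, with output weight zero.

**Part (b).** Take $\varepsilon\le\delta/4$, and fix an initialization in $\mathcal E$. Write $Z=d^{-\delta}d_0^{k-1}$ and $n=\dim V_k\asymp d_0^k$. Let $\mathcal K$ be the set of projections $\mathsf P_k\hat f$ of the feasible networks with $\|\hat f\|\le1$. The feasible class is closed under scalar multiplication, so

$$
R^F_N(f_*;B)=1-\sup_{h\in\mathcal K}\langle f_*,h\rangle^2 .
$$

We will show that $\mathcal K$ has covering number $e^{o(n)}$ at every fixed scale $\zeta\in(0,1)$.

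**Step 1. Decomposition.** For a feasible network, let $s_i=r\max_l\|w_{il}-w_i^0\|$ and $I_0=\{i:s_i\le s_*\}$. By hypothesis, $\sum_{i\in I_0}s_i^2\le Z$ and $N-|I_0|\le d^{\delta/2}Z$. Apply Proposition 1, with $\psi$ formed by the groups outside $I_0$. It gives $I\subseteq I_0$ with $\sum_{i\in I}|\nu_i|^2\le C$ and $N-|I|\le Cd^{\delta/2}Z$. Thus $\mathcal K\subseteq\mathcal K_1+\mathcal K_2$, where:

- $\mathcal K_1$ consists of all $\mathsf P_k\sum_i\phi_{\nu_i}$ with $\sum_i|\nu_i|^2\le C$ and $\nu_i$ $s_i$-admissible at $\theta_i^0$, for some radii $s_i\le s_*$ with $\sum_is_i^2\le Z$.
- $\mathcal K_2$ consists of the projections onto $V_k$ of all networks with at most $n_1=\lfloor 2Cd^{\delta/2}Z\rfloor$ neurons.

**Step 2. Covering $\mathcal K_1$.** Let $g\in V_k$ be an isotropic Gaussian vector with $\mathbb E\|g\|^2=1$. We have $\|v_i^0\|^2\le4d_0/d_{\rm eff}\le1$. Proposition 2(a) and the Cauchy–Schwarz inequality give

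$$
\sup_{h\in\mathcal K_1}\langle g,h\rangle^2\le C\sum_{i\le N}\big(g(v_i^0)^2+\|\nabla g(v_i^0)\|^2\big)+CZ\|\nabla^kg\|_{\rm op}^2 .
$$

By (3), the expectation is at most $CNd_{\rm eff}^{1-k}+CZd_0^{1-k}\le Cd^{-\delta}$. So $\mathcal K_1$ lies in the ball of radius $\sqrt n$, and its Gaussian width is at most $C\sqrt{d^{-\delta}n}$. By Sudakov's inequality [Ver18], a set of Gaussian width $w$ has a $\zeta$-net of size $e^{Cw^2/\zeta^2}$. Here this size is $e^{o(n)}$.

**Step 3. Covering $\mathcal K_2$.** Only the elements of norm at most $1+\sqrt n$ are needed, and we may assume $n_1\ge1$. By (5), their coordinate vectors in an orthonormal basis of $V_k$ have the form $\sum_{l\le n_1}a_lY_k(v_l)$. Each coordinate is a polynomial of degree $k+1$ in $n_2=n_1(d_0+1)\le Cd^{-\delta/2}n$ variables.

We use Warren's theorem [War68], in the form given in [GJ95]: $n_3\ge n_2$ polynomials of degree at most $k+1$ in $n_2$ real variables take at most $(8e(k+1)n_3/n_2)^{n_2}$ sign patterns. Apply it to the differences between the $n$ coordinates and the points of a grid of mesh $\zeta/\sqrt n$ covering $[-1-\sqrt n,1+\sqrt n]$. Then $n_3=O(n^2/\zeta)$, and two vectors with the same pattern are within distance $\zeta$. This gives a $\zeta$-net of size $e^{O(n_2\log d)}=e^{o(n)}$.

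**Step 4. Conclusion.** The set $\mathcal K$ lies in the unit ball and does not depend on $f_*$. By Steps 2 and 3, it contains a $4\zeta$-net of size $e^{o(n)}$. For $\|h\|\le1$, we have $\mathbb P(|\langle f_*,h\rangle|>\zeta)\le2e^{-cn\zeta^2}$. A union bound gives $\sup_{h\in\mathcal K}|\langle f_*,h\rangle|\le5\zeta$ with probability tending to one. Since $\zeta$ is arbitrary, the claim follows. ∎

### F.4 Proof of Corollary 2

Normalize $\|f_*\|=1$ and put $h=\mathsf P_{>\ell+1}f_*$. We first show that

$$
R_{N,2}(f_*-h;\rho)=o_{d,\mathbb P}(1),\qquad R_{N,2}(f_k;\rho)=\|f_k\|^2-o_{d,\mathbb P}(1)\quad\text{for }k\ge\ell+2. \tag{14}
$$

Choose $\varepsilon>0$ with $2\varepsilon(\ell+1)<\eta\delta/2$. If $r\rho\le d^{-\varepsilon}$, then $D=d_{\rm eff}(\rho)$. In this case (14) follows from Theorem 2 and Markov's inequality, because $R_{N,2}(f_k;\rho)\le\|f_k\|^2$.

If $r\rho>d^{-\varepsilon}$, then $d_0\le d_{\rm eff}(\rho)\le d^{2\varepsilon}d_0$. The first claim follows from Theorem 2(a) at the smaller radius $d^{-\varepsilon}/r$. The second follows from Theorem 3(b) with $B=\infty$.

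The first claim in (14) gives $R_{N,2}(f_*;\rho)\le\|h\|^2+o_{d,\mathbb P}(1)$. The second gives $|\langle h,\hat f\rangle|\le o_{d,\mathbb P}(1)\|\hat f\|$ uniformly over the class, since the class is closed under scalar multiplication. Only networks with $\|\hat f\|\le2$ can improve on the zero function, and for those

$$
\|f_*-\hat f\|^2\ge2\langle f_*-\hat f,h\rangle-\|h\|^2=\|h\|^2-o_{d,\mathbb P}(1).
$$

This completes the proof. ∎
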